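# Deep ReLU Networks Are Trapped on Generic Data outside the Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that gradient flow on arbitrarily wide deep ReLU networks fails on generic training data for a class of normal initializations outside the Neural Tangent Kernel (NTK) regime. Take any pairwise non-parallel unit inputs, any labels of both signs with positive sum, and a sufficiently large fixed depth. With high probability, training converges to a point where no negatively labeled input has an active path. For nearly orthogonal inputs we identify the limit as a spurious local minimum. In particular, with He initialization, a zero output layer and random inputs in dimension $d_0$, the width that separates spurious from global minima is of order $\sqrt{d_0}$.

## 1 Introduction

Deep neural networks are usually trained by gradient methods from normally distributed weights. Their error functions are not convex, and large width is the common explanation for why training nevertheless succeeds. This paper asks whether width and a normal initialization are enough.

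**Local minima in neural networks.** Choromanska et al. modeled the activity of each path of a ReLU network as a Bernoulli variable independent of the input [2]. Kawaguchi proved that all local minima are global under two assumptions of this kind [3]. Nitta argued that these assumptions hold for wide, normally initialized networks, and concluded that such networks avoid spurious local minima during training in the NTK regime [1]. Safran and Shamir [4] and Yun et al. [5] showed that the actual error function does have spurious local minima.

Fewer results show that training reaches them. Lu et al. proved that very deep narrow networks are dead from the start, an effect that disappears as the width grows [6]. Holzmüller and Steinwart proved failure for one hidden layer, scalar inputs and zero initial biases [7]. Boursier and Flammarion constructed three-point data sets on which a network with one hidden layer converges to a spurious stationary point at any width [8]. Their initialization is not normal, because each outgoing weight must dominate the incoming ones.

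**Neural Tangent Kernel.** Jacot et al. showed that suitably scaled wide networks follow kernel gradient descent [9]. Allen-Zhu et al. [10] and Nguyen [11] proved global convergence for deep ReLU networks that stay near their initial state, and Chizat et al. attributed this behavior to the scale of the model [12].

Several results suggest that width continues to help outside that regime. Chizat and Bach proved global optimality of mean-field limits for one hidden layer, under regularity assumptions [13]. Boursier et al. proved that one wide hidden layer fits orthonormal inputs from a small balanced initialization [14]. Chen et al. proved that infinitely wide deep networks with smooth activations keep linearly independent features under the maximal update scaling, so that training can halt only at a global minimum [15].

**Results of this paper.** We study normal initializations in which the output layer and one early layer are small relative to the others. All layers are trained with the same learning rate. A single number $\varepsilon$, computed from the variances and widths, governs the outcome.

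- If $\varepsilon$ is large, the network is in the NTK regime and reaches zero error (Theorem 3).
- If $\varepsilon\le1$ and the depth exceeds a constant independent of the widths, every pattern whose label has the minority sign loses all its active paths (Theorem 2). This holds for all data sets described in the abstract. The limit is a spurious local minimum unless a pattern of the majority sign is lost as well, which we exclude for nearly orthogonal inputs.

The failure therefore needs no specially designed data.

Its cause is a valid form of the input independence assumed in [1–3]. A deep random ReLU network sends all inputs simultaneously into one narrow cone, and changes their norms by a factor bounded independently of the depth (Theorem 1). For a fixed pair of inputs, the shrinking angle follows from the formula of Cho and Saul [16]. Giryes et al. bounded the growth of the Gaussian width through the layers [17]. The uniform estimates of Cocola [18] and of Matzberger and Prochno [19] need widths that exceed the dimension of the input set by a factor polynomial in the depth. We prove that the Gaussian width decreases, without such a factor.

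## 2 Analysis on spurious local minima

This section describes the model and then analyzes it, first in the initial state and then during training.

### 2.1 Model

Let $\varphi(u)=\max(u,0)$ act coordinatewise. The network has $H$ hidden layers, no biases and a normalization constant $q>0$:
$$h_0=x,\qquad h_l=\varphi(W_lh_{l-1})\in\mathbb R^{d_l}\quad(1\le l\le H),\qquad f(x)=q\langle a,h_H\rangle .$$
There are $n$ training patterns $(x_i,y_i)$ with $\|x_i\|=1$. The error function of $\Theta=(W_1,\dots,W_H,a)$ is
$$L(\Theta)=\tfrac12\sum_i(y_i-f(x_i))^2 .$$
A *gradient flow* is any locally absolutely continuous solution of $\dot\Theta\in-\partial L(\Theta)$, where $\partial$ is the Clarke subdifferential [20]. Since $L$ is locally Lipschitz and semialgebraic, every solution satisfies $\dot L=-\|\dot\Theta\|^2$ almost everywhere [21]. In particular, solutions exist for all time. Our results hold for all of them.

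The initial weights are independent. Those of $W_l$ have law $N(0,\sigma_l^2)$ with $\sigma_l>0$, and those of $a$ have law $N(0,\sigma_{H+1}^2)$ with $\sigma_{H+1}\ge0$. Define the gains
$$\lambda_l=\sigma_l\sqrt{d_l/2}\quad(l\le H),\qquad \lambda_{H+1}=\sigma_{H+1}\sqrt{d_H}.$$
Fix $j\in\{1,2\}$, the index of the small early layer. We make three assumptions.

**A1.** *If $j=1$, the inputs are linearly independent. If $j=2$, they satisfy $x_i\ne\pm x_k$ for $i\neq k$.*

**A2.** *$\frac54d_j\le d_{j+1}\le\dots\le d_H$. If $j=2$, also $d_1\ge d_2$.*

**A3.** *$\lambda_{H+1}\le\lambda_j$.*

For $j=1$, let $K$ be the Gram matrix of the inputs. For $j=2$, let $K_{ik}=2\,\mathbb E[\varphi(\langle g,x_i\rangle)\varphi(\langle g,x_k\rangle)]$ with $g$ standard normal. In both cases $K$ is positive definite. For $j=2$ this holds because the functions $\varphi(\langle\cdot,x_i\rangle)$ have their kinks on distinct hyperplanes. Let $\kappa>0$ be a lower bound on the eigenvalues of $K$.

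With $l$ ranging over $\{1,\dots,H\}\setminus\{j\}$, put
$$\Lambda=q\prod_{l}\lambda_l,\qquad \varepsilon=\lambda_j\sqrt\Lambda,\qquad \mu=\frac{\max(\lambda_j,\Lambda^{-1/2})}{\min_l\lambda_l}.\tag{1}$$
If $j=2$, replace $\mu$ by the larger of this value and $\sigma_2/\sigma_1$. The number $\varepsilon$ compares the initial size of layer $j$ with the size $\Lambda^{-1/2}$ at which this layer and the output layer produce outputs of order one. The number $\mu$ measures how easily the other layers move.

Constants $c,C>0$ may change from line to line. They depend only on $y=(y_1,\dots,y_n)$ and $\kappa$, and **never on $H$**. *With high probability* means with probability at least $1-C'e^{-c'm}$, where $m$ is the smallest hidden width. Here $c',C'$ may also depend on $H$ and on fixed accuracy parameters, but not on the widths or variances.

### 2.2 Analysis

**Rescaled network.** Put $U=\sqrt\Lambda\,W_j$, $b=\sqrt\Lambda\,a$, and $V_l=W_l/\lambda_l$ for $l\ne j$. Initially the entries of $V_l$, $U$ and $b$ have variances $2/d_l$, $2\varepsilon^2/d_j$ and at most $\varepsilon^2/d_H$. Let $\xi_i=x_i$ if $j=1$, and $\xi_i=\varphi(V_1x_i)$ if $j=2$. Define
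$$z_i=U\xi_i,\qquad \Phi(z)=\varphi\big(V_H\cdots\varphi(V_{j+1}\varphi(z))\big),\qquad \Phi_i=\Phi(z_i),\qquad N_i=\|\Phi_i\|.$$
Then $f_i:=f(x_i)=\langle b,\Phi_i\rangle$. Write $r_i=y_i-f_i$. Pattern $i$ is *dead* if $\varphi(z_i)=0$. In that case it has no active path.

The vector $\sqrt\Lambda\,\Theta$ follows a gradient flow of the same error in the time variable $\Lambda t$. From now on $t$ denotes this time, and $\ell(t)$ is the length of the path of $\sqrt\Lambda\,\Theta$ on $[0,t]$. Set
$$E=\tfrac12\|y\|^2-L=\sum_i\big(y_if_i-\tfrac12f_i^2\big).$$
For almost every $t$ there are vectors $\delta_i\in\mathbb R^{d_j}$ such that
$$\dot E=\dot\ell^{\,2},\qquad \dot b=\sum_ir_i\Phi_i,\qquad \dot U=\sum_ir_i\delta_i\xi_i^T,\qquad \langle\delta_i,z_i\rangle=\langle\delta_i,\varphi(z_i)\rangle=f_i,\tag{2}$$
and $\delta_i$ vanishes on the coordinates where $z_i$ is negative. Indeed, $-\partial L\subset\sum_ir_i\partial f_i$. Wherever $f_i$ is differentiable, its gradient has the stated form by the homogeneity of $\Phi$. This form is preserved by limits and convex combinations.

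With high probability, $\|z_i(0)\|\le2\varepsilon$ and $\|b(0)\|\le2\varepsilon$. Writing $\bar\varepsilon=\max(1,\varepsilon)$, we also have
$$\|V_l(t)-V_l(0)\|_F\le\mu\ell/\bar\varepsilon,\qquad \|U(t)\|_{\rm op}\,\|\xi_i(t)-\xi_i(0)\|\le\mu\ell\,(5+\ell/\bar\varepsilon).\tag{3}$$
The first bound follows from (1), and the second is trivial for $j=1$. For $j=2$, it follows from $\|\xi_i(t)-\xi_i(0)\|\le\ell/(\sqrt\Lambda\lambda_1)$ and the high-probability bound $\|U(0)\|_{\rm op}\le3\sigma_2\sqrt{\Lambda d_1}$.

**Gaussian tools.** Let $V$ be an $m\times d$ matrix with independent $N(0,2/m)$ entries, where $d\le m$. For a nonempty set $S$ of unit vectors in $\mathbb R^d$, define the normalized Gaussian width
$$w(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle,\qquad g\sim N\big(0,\tfrac2dI_d\big).$$
If $S$ lies in the nonnegative orthant, then $0\le w(S)\le\mathbb E\|\varphi(g)\|\le1$.

We use Gaussian concentration, Bernstein's inequality and the high-probability bound $\|V\|_{\rm op}\le3$ [22]. Sudakov's inequality [22] gives an $s$-net of $S$ with at most $\exp(Cd\,w(S)^2/s^2)$ points. For unit vectors $u,u'$ at angle $\vartheta$, the formula of [16] reads
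$$\mathbb E\langle\varphi(Vu),\varphi(Vu')\rangle=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi.\tag{4}$$

Gordon's inequality [23] concerns finite centered Gaussian arrays $X_{se}$ and $X'_{se}$ with equal variances. Suppose that the covariances of $X$ are at most those of $X'$ for equal first indices, and at least those of $X'$ for distinct first indices. Then, for any thresholds $c_{se}$,
$$\mathbb P(\forall s\,\exists e:X_{se}\ge c_{se})\ge\mathbb P(\forall s\,\exists e:X'_{se}\ge c_{se}).$$
Let $g_0\in\mathbb R$, $G\in\mathbb R^m$ and $g'\in\mathbb R^d$ have independent $N(0,2/m)$ entries, and let $A\subset\mathbb R^m$. For $s=(u,z)\in S\times A$ and unit vectors $e$, take
$$X_{se}=\langle e,Vu\rangle+g_0,\qquad X'_{se}=\langle e,G\rangle-\langle g',u\rangle,\qquad c_{se}=\langle e,z\rangle+s_0 .$$
The covariances differ by $\frac2m(1-\langle e,e'\rangle)(1-\langle u,u'\rangle)$, which is nonnegative and vanishes for $u=u'$. Approximation by finite sets gives
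$$\mathbb P\big(\operatorname{dist}(VS,A)+g_0\ge s_0\big)\ge\mathbb P\Big(\operatorname{dist}(G,A)-\sup_{u\in S}\langle g',u\rangle>s_0\Big).\tag{5}$$
Montanari and Zhou made a related use of Gordon's inequality for projections of Gaussian data [24].

**Flow of analysis.** Lemma 1 shows that one random ReLU layer reduces the Gaussian width, and that a change of norm costs a further reduction. Theorem 1 iterates this, and Lemma 2 applies it to the initial network. Theorem 2 shows that the output weights enter, and never leave, a region where the network is nonnegative on all inputs. Theorem 3 treats the NTK regime.

**Analysis in the initial state.**

**Lemma 1.** *Let $0<\zeta\le1/50$ and $\sqrt{d/m}\,w(S)\le v\le19/20$. Put $t(u)=\|\varphi(Vu)\|$. With probability at least $1-C_\zeta e^{-c_\zeta m}$, the following hold.*

*(a) $|t(u)-1|\le v+\zeta$ for all $u\in S$.*

*(b) Let $T\subset S$ be any nonempty set, and let $v'=w(\{\varphi(Vu)/t(u):u\in T\})$. Then some $u\in T$ satisfies*
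$$\big(|t(u)-1|-v^2\big)_+^2+v'^2+v'^3/20\le v^2+\zeta .$$

*Proof.* Put $\omega=\zeta/100$. Let $G,g\sim N(0,\frac2mI_m)$ be independent of each other and of $V$, and let $G_\psi=G\cos\psi+g\sin\psi$. For $0\le\psi\le\pi/2$, polar coordinates give
$$\mathbb E\big\|\min\big(\varphi(-G),\varphi(G_\psi)\big)\big\|^2=\frac4\pi\int_0^{\psi/2}\sin^2s\,ds=\frac{\psi-\sin\psi}\pi,$$
where the minimum is coordinatewise. Apply Bernstein's inequality on a finite net of angles. Outside an exponentially small event, for all $\psi\in[0,\pi/2]$,
$$\big|\|\varphi(G_\psi)\|^2-1\big|\le\omega,\qquad \big\|\min\big(\varphi(-G),\varphi(G_\psi)\big)\big\|^2\ge\frac{\psi-\sin\psi}\pi-\omega.\tag{6}$$

For $z\in\mathbb R^m$ write $t=\|\varphi(z)\|$, $e=\varphi(z)/t$ and $\beta=\langle e,g\rangle_+$. We claim that (6) and $\|z-G\|\le v+3\omega$ imply
$$|t-1|\le v+4\omega,\qquad \big(|t-1|-v^2\big)_+^2+\beta^2+\beta^3/20\le v^2+70\omega.\tag{7}$$
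The first inequality holds because $\varphi$ is 1-Lipschitz. It shows that $t>0$.

Let $I$ be the support of $e$, and put $\alpha=\langle e,G\rangle$ and $J=\sum_{k\in I}\varphi(-G_k)^2$. Since $z_k\le0$ outside $I$,
$$\|z-G\|^2\ge\sum_{k\in I}(z_k-G_k)^2+\sum_{k\notin I}\varphi(G_k)^2=t^2-2t\alpha+\|\varphi(G)\|^2+J .$$
Hence
$$(t-\alpha)^2+1-\alpha^2+J\le v^2+16\omega.\tag{8}$$
The right side is less than 1, so $\alpha>0$. Choose $\psi\in[0,\pi/2)$ with $\tan\psi=\beta/\alpha$. Then $\langle e,G_\psi\rangle=\sqrt{\alpha^2+\beta^2}$. As $e$ is nonnegative and supported on $I$, the Cauchy–Schwarz inequality gives
$$\alpha^2+\beta^2\le\sum_{k\in I}\varphi(G_{\psi,k})^2\le1+\omega-\sum_{k\notin I}\varphi(G_{\psi,k})^2 .$$
Therefore
$$1-\alpha^2+J\ \ge\ \beta^2+\sum_{k\in I}\varphi(-G_k)^2+\sum_{k\notin I}\varphi(G_{\psi,k})^2-\omega\ \ge\ \beta^2+\frac{\beta^3}{20}-2\omega .$$
The last step uses (6), $\psi-\sin\psi\ge\frac16\sin^3\psi$, $\sin\psi\ge\beta/\sqrt{1+\omega}$ and $6\pi<20$.

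With (8), this gives $(t-\alpha)^2+\beta^2+\beta^3/20\le v^2+18\omega$. Moreover, (8) and $0<\alpha\le1+\omega$ give $|1-\alpha|\le v^2+16\omega$. Thus $(|t-1|-v^2)_+\le|t-\alpha|+16\omega$, and (7) follows.

Let $A_g$ be the set of all $z$ that violate (7). This set does not depend on $G$, and (6) implies $\operatorname{dist}(G,A_g)\ge v+3\omega$. By concentration, $\sup_S\langle g',u\rangle\le v+\omega$ and $g_0\le\omega$ outside exponentially small events. Apply (5) conditionally on $g$, with $s_0=3\omega/2$. It follows that $VS\cap A_g=\emptyset$ outside an exponentially small event for the pair $(V,g)$.

By Markov's inequality, for all $V$ outside an exponentially small event, $VS\cap A_g=\emptyset$ holds with probability at least $3/4$ over $g$. Fix such a $V$. Then (a) follows from (7).

Given $T$, concentration shows that $\sup_{u\in T}\langle\varphi(Vu)/t(u),g\rangle>v'-\omega$ with probability at least $1/2$, once $m$ is large in terms of $\omega$. Choose $g$ in both events. Some $u\in T$ then has $\beta\ge(v'-\omega)_+$, and (7) gives (b). ∎

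**Theorem 1 (uniform collapse).** *Let $m_0\le m_1\le\dots\le m_D$, and let $V_l\in\mathbb R^{m_l\times m_{l-1}}$ be independent matrices with independent $N(0,2/m_l)$ entries. Let $S_0$ be a nonempty set of nonnegative unit vectors with $\sqrt{m_0/m_1}\,w(S_0)\le9/10$. For $h_0\in S_0$ put $h_l=\varphi(V_lh_{l-1})$, and let $S_l$ be the set of all directions $h_l/\|h_l\|$. With high probability no $h_l$ vanishes, and the following hold with an absolute constant $C$.*

*(i) $w(S_l)\le80/l$ for $1\le l\le D$.*

*(ii) $\big|\log(\|h_l\|/\|h_k\|)\big|\le C/\sqrt{k+1}$ for all $h_0\in S_0$ and $0\le k\le l\le D$.*

*(iii) $\operatorname{diam}S_l\le Cl^{-1/4}$ for $1\le l\le D$.*

*Proof.* Put $\zeta=1/(50D^3)$ and $t_l=\|h_l\|/\|h_{l-1}\|$. Two inputs belong to the same *class at layer $l$* if they have the same values $\lfloor t_1/\zeta\rfloor,\dots,\lfloor t_l/\zeta\rfloor$. For a given input, let $v_l$ be the Gaussian width of the set of directions of its class at layer $l$, and let $v_0=9/10$.

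The classes at layer $l-1$ are independent of $V_l$. Condition on the earlier matrices and apply Lemma 1 to each class, taking its subclasses as the sets $T$. Within a subclass, $t_l$ varies by at most $\zeta$. Thus every input satisfies
$$|t_l-1|\le v_{l-1}+\zeta,\qquad \big(|t_l-1|-v_{l-1}^2\big)_+^2+v_l^2+v_l^3/20\le v_{l-1}^2+4\zeta.\tag{9}$$
In particular $v_l^2\le0.81+4D\zeta\le(19/20)^2$ and $1/40\le t_l\le2$. So the lemma applies again at the next layer. There are at most $(2/\zeta+1)^D$ classes per layer, and a union bound suffices. Applying the lemma to $T=S=S_{l-1}$ shows that $w(S_l)$ satisfies the second inequality in (9) with its first term omitted.

We show by induction that $v_l\le80/l$. This is clear for $l\le80$. For $l>80$ we have $(l-1)^{-2}\le l^{-2}+3l^{-3}$. If $v_l>80/l$, then
$$v_l^2+\frac{v_l^3}{20}>\frac{6400}{l^2}+\frac{4\cdot6400}{l^3}\ge\frac{6400}{(l-1)^2}+4\zeta,$$
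which contradicts (9). The same argument proves (i).

For $k\ge1$, sum (9) over $k<l\le\min(2k,D)$. The terms $v_l^2$ telescope, so
$$\sum_l\big(|t_l-1|-v_{l-1}^2\big)_+^2\le v_k^2+4k\zeta\le C/k^2 .$$
By the Cauchy–Schwarz inequality, $\sum_l|t_l-1|\le C/\sqrt k$ on this range. Summing over dyadic ranges gives $\sum_{l>k}|t_l-1|\le C/\sqrt k$. Since $1/40\le t_l\le2$, (ii) follows.

For (iii), take an $l^{-1/2}$-net of $S_l$ with at most $\exp(Cm_l/l)$ points, using (i) and Sudakov's inequality. Two net points $u,u'$ at distance $s$ form an angle $\vartheta\in[s,\pi/2]$. On this range $\sin\vartheta-\vartheta\cos\vartheta\ge2\vartheta^3/(3\pi)$, so (4) gives
$$\mathbb E\|\varphi(V_{l+1}u)-\varphi(V_{l+1}u')\|^2\le s^2-s^3/8\le(s-s^2/16)^2 .$$
The norm on the left is a 2-Lipschitz function of $V_{l+1}$. By concentration and a union bound, it is at most $s-s^2/16+Cl^{-1/2}$ for all pairs of net points.

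Passing to arbitrary points costs $Cl^{-1/2}$, because $\|V_{l+1}\|_{\rm op}\le3$. Normalizing costs $C/l$, by (9). The function $s-s^2/16$ increases on $[0,8]$, so the diameters $\Delta_l\le\sqrt2$ satisfy
$$\Delta_{l+1}\le\Delta_l-\Delta_l^2/16+C_0l^{-1/2}$$
with an absolute constant $C_0$.

Choose $B\ge2$ with $B^2/16-C_0\ge B/4$. Then $\Delta_l\le Bl^{-1/4}$ by induction. The step is trivial if $B(l+1)^{-1/4}\ge\sqrt2$. Otherwise it follows from monotonicity and $l^{-1/4}-(l+1)^{-1/4}\le\frac14l^{-1/2}$. ∎

By A2, Theorem 1 applies to the layers above layer $j$, with $S_0$ the set of all nonnegative unit vectors. We need the following consequence, proved in the supplementary material.

**Lemma 2.** *Assume A1–A3. There is an absolute constant $C_1$, and for each $\gamma\in(0,1)$ a number $\rho=\rho(\gamma)\in(0,1)$, with the following property. For every $\theta\in(0,1)$ and $H\ge H_0(\gamma,\theta)$ there is $\tau>0$, independent of the widths and variances, such that the following holds with high probability.*

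*There is a unit vector $u$ with $|\langle b(0),u\rangle|\le\theta\varepsilon$ such that, whenever $\|V_l-V_l(0)\|_{\rm op}\le\tau$ for all $l\ne j$:*

*(P1) $\|\varphi(z)\|/C_1\le\|\Phi(z)\|\le C_1\|\varphi(z)\|$ for all $z$.*

*(P2) $\big\|\Phi(z)/\|\Phi(z)\|-u\big\|\le\theta$ whenever $\varphi(z)\ne0$.*

*(P3) $\big|\|\Phi(z)\|-\varepsilon\big|\le\gamma\varepsilon$ whenever $\|z-z_i(0)\|\le\rho\varepsilon$ for some $i$.*

*(P4) $\|\xi_i\|\le2$, and the Gram matrix of the $\xi_i$ has eigenvalues at least $\kappa/2$.*

**Analysis during training.** Let
$$Y=\sum_iy_i,\qquad L_-=\tfrac12\sum_{y_i<0}y_i^2 .$$
We state the theorem for $Y>0$. The case $Y<0$ follows by changing the signs of $a$ and $y$.

The global minimum of $L$ is zero. Indeed, by (P4) we can choose two rows of $U$ whose net inputs on pattern $i$ are $y_i$ and $-y_i$. Copying these two neurons through the later layers and subtracting them fits all patterns.

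**Theorem 2 (trapping).** *Assume A1–A3, $Y>0$ and $L_->0$. There are $H_0$ and $\iota>0$, depending only on $(y,\kappa)$, and for each $H\ge H_0$ a number $\mu_0=\mu_0(H,y,\kappa)>0$, with the following property. If $\varepsilon\le1$ and $\mu\le\mu_0$, then with high probability every gradient flow converges, and its limit $\Theta_\infty$ satisfies the following.*

*(a) Every pattern is either fitted exactly or dead. Every pattern with $y_i<0$ is dead. In particular $L(\Theta_\infty)\ge L_-$.*

*(b) For all parameters near $\Theta_\infty$, we have $f(x)\ge0$ for every input $x$. If no pattern with $y_i>0$ is dead, then $\Theta_\infty$ is a spurious local minimum with error $L_-$.*

*(c) No pattern with $y_i>0$ is dead if exactly one label is positive. The same holds if $j=1$ and $|\langle x_i,x_k\rangle|\le\iota$ for all $i\ne k$.*

*Proof.* Put $\gamma=Y/(8\sum_i|y_i|)$ and take $\rho$ from Lemma 2. We will fix a large $\ell_*\ge1$ and a small $\theta>0$ in terms of $(y,\kappa)$. The constants in Steps 1–3 depend on neither. Take $H\ge H_0(\gamma,\theta)$, and choose $\mu_0$ so that
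$$\mu_0\ell_*\le\tau/2,\qquad \mu_0(5+\ell_*)\le\theta^2 .$$
Let $T_*\le\infty$ be the first time at which $\ell=\ell_*$. By (3), up to that time (P1)–(P4) hold, and
$$\|U\|_{\rm op}\|\xi_i(t)-\xi_i(0)\|\le\theta^2\ell,\qquad \|z_i(t)-z_i(0)\|\le3\ell.\tag{10}$$
Also $\|r(t)\|\le\|r(0)\|\le C$.

*Step 1: basic estimates.* By (2) and (P4),
$$\sum_ir_i^2\|\delta_i\|^2\le\frac2\kappa\|\dot U\|_F^2\le C\dot\ell^{\,2}.\tag{11}$$
Define
$$p(t)=\langle b(t)-b(0),u\rangle,\qquad M(t)=\varepsilon+\ell(t)+\int_0^t\sum_i|r_i|N_i .$$
We have $\|b\|\le2M$. By (P2), the component of $b-b(0)$ orthogonal to $u$ has norm at most $\theta M$. Hence
$$\|b\|\le|p|+\theta M+2\varepsilon,\qquad |\langle b,e\rangle-p|\le3\theta M\quad\text{whenever }\|e-u\|\le\theta.\tag{12}$$

Next we use the balance between homogeneous layers, as in [25]. Let $P$ be the orthogonal projection onto the span of the $\xi_i(0)$. By (2), (10) and (11),
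$$\frac12\frac d{dt}\big(\|UP\|_F^2-\|b\|^2\big)=-\sum_ir_i\big\langle\delta_i,\,U(I-P)(\xi_i(t)-\xi_i(0))\big\rangle\le C\theta^2\ell\dot\ell .$$
Initially $\|UP\|_F\le C\varepsilon$, by (P4) and $\|z_i(0)\|\le2\varepsilon$. Moreover $\|z_i\|\le2\|UP\|_F+\theta^2\ell$. With (P1) and (12), this yields
$$N_i\le C(|p|+\varepsilon+\theta M).\tag{13}$$

*Step 2: the output weights take the sign of $Y$.* Suppose that $t\le1$ and $\ell(t)\le\rho\varepsilon/3$. Then (10) and (P3) give $|N_i-\varepsilon|\le\gamma\varepsilon$ on $[0,t]$. Hence $M\le C\varepsilon$ and $|p|\le C\varepsilon t$, and (12) gives
$$|f_i|\le C\varepsilon^2(t+\theta).$$
It follows that $\ell(t)^2\le t\,(E(t)-E(0))\le C\varepsilon^2t$. By continuity, $\ell<\rho\varepsilon/3$ on $[0,t_0]$ for some $t_0=t_0(y,\kappa)\in(0,1]$.

Decrease $t_0$, and take $\theta\le\min(t_0,\gamma)$, so that $\sum_i|f_i|\le Y/8$ on $[0,t_0]$. On this interval $|\langle\Phi_i,u\rangle-\varepsilon|\le2\gamma\varepsilon$, and therefore
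$$\dot p=\sum_i(y_i-f_i)\langle\Phi_i,u\rangle\ge\varepsilon\Big(Y-2\gamma\sum_i|y_i|-2\sum_i|f_i|\Big)\ge\varepsilon Y/2 .$$
We have $\dot E\ge\dot p^2$ and $|E(0)|\le C\theta\varepsilon^2$. For small $\theta$, we conclude that
$$p(t_0)\ge c\varepsilon,\qquad M(t_0)\le C\varepsilon,\qquad E(t_0)\ge c\varepsilon^2.\tag{14}$$

*Step 3: the sign is never lost.* For small $\theta$, (14) gives $6\theta M<p$ at time $t_0$. Let $T\le T_*$ be maximal such that $6\theta M\le p$ on $[t_0,T)$. On this interval, (12) gives
$$p/2\le\langle b,e\rangle\le3p/2\quad\text{whenever }\|e-u\|\le\theta.\tag{15}$$
Since $E$ is nondecreasing, (13)–(15) imply
$$c\varepsilon^2\le E\le\sum_iy_if_i\le Cp(p+\varepsilon).$$
Consequently
$$\varepsilon\le C\sqrt E,\qquad \sqrt E\le Cp,\qquad N_i\le Cp.\tag{16}$$

Let $A=A(t)$ be the set of patterns that are not dead. Put $R^2=\sum_{i\in A}r_i^2$ and $E_A=\frac12\sum_{i\in A}y_i^2$. Dead patterns have $f_i=0$, so $R^2=2(E_A-E)$. For $i\in A$, (2), (15) and (P1) give
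$$\|\delta_i\|\ge\frac{f_i}{\|\varphi(z_i)\|}\ge\frac p{2C_1}.\tag{17}$$
By (11) and (16),
$$\dot\ell\ge c\,pR,\qquad \dot M\le\dot\ell+CpR\le C\dot\ell.\tag{18}$$

We now bound the length by an argument of Łojasiewicz type. The numbers $E_B$, for $B\subset\{1,\dots,n\}$, form a finite set. At almost every time when $E$ lies in this set, $\dot E=0$ and hence $\dot\ell=0$. At almost every other time, $R>0$ and $\dot\ell=\dot E/\dot\ell\le C\dot E/(pR)$. In either case, (16) gives
$$\dot\ell\le C\dot E\sum_{B:\,E_B>E}\frac1{\sqrt{E(E_B-E)}} .$$
For $E_B>0$,
$$\int_0^{\min(E,E_B)}\frac{dx}{\sqrt{x(E_B-x)}}\le\pi\sqrt{E/E_B}.$$
Integrating, and using (14), (16) and (18), we obtain
$$\ell\le M\le C_2\sqrt E\le C_3\,p\qquad\text{on }[t_0,T).\tag{19}$$

The constants $C_2,C_3$ depend only on $(y,\kappa)$. We may therefore require $\theta\le1/(12C_3)$ and set $\ell_*=1+C_2\|y\|$. Then (19) gives $6\theta M\le p/2$ and $\ell\le\ell_*-1$, while $p\ge c\varepsilon>0$. Neither stopping condition can be reached, so $T=T_*=\infty$.

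*Step 4: the limit.* The path has finite length, so it converges. Suppose pattern $i$ is not dead in the limit. Then $i\in A(t)$ for all large $t$. By (18) and $p\ge c\varepsilon$, the function $|r_i|$ is integrable, so its limit is zero. By (15), such a pattern has $f_i>0$ in the limit, and hence $y_i>0$. This proves (a).

In the limit, $\|V_l-V_l(0)\|_{\rm op}\le\tau/2$, and (15) holds with $p>0$. For all nearby parameters, (P2) therefore holds and $\langle b,e\rangle>0$ whenever $\|e-u\|\le\theta$. Thus $f\ge0$ on all inputs, and $L\ge L_-$ on a neighborhood of $\Theta_\infty$. If no positive pattern is dead, then $L(\Theta_\infty)=L_-$. This proves (b).

*Step 5: survival of the positive patterns.* Since $E>0$ in the limit, at least one pattern is not dead, and its label is positive. This proves the first case of (c).

In the second case, fix $i$ with $y_i>0$ and put $s=\|\varphi(z_i)\|$. By (2) and (11),
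$$\dot z_i=r_i\delta_i+\chi_i,\qquad \chi_i=\sum_{k\ne i}\langle x_i,x_k\rangle r_k\delta_k,\qquad \|\chi_i\|\le C\iota\dot\ell.\tag{20}$$
By (17), for $t\ge t_0$ we have $\dot s\ge cp-C\iota\dot\ell$ whenever $s>0$ and $f_i\le y_i/2$. Also $s(t_0)\ge c\varepsilon$. Take $t\ge t_0$ such that $s>0$ on $[t_0,t)$.

Suppose first that $f_i<y_i/2$ on $[t_0,t]$, and put $Q=\varepsilon+\int_{t_0}^tp$. By (16), $\dot p\le Cp$, so (19) gives $\ell(t)\le Cp(t)\le CQ$. Hence $s(t)\ge(c-C\iota)Q$.

Otherwise, let $t'$ be the last time in $[t_0,t]$ with $f_i(t')\ge y_i/2$. Since $f_i\le Cps$ and $p\le M\le C$, we have $s(t')\ge c$. Hence $s(t)\ge c-C\iota\ell_*$.

For small $\iota$, both cases give $s(t)\ge c\varepsilon$. So $s$ never vanishes, and its limit is positive. ∎

The next theorem shows that the bound on $\varepsilon$ is necessary up to a constant factor. Its proof follows the usual argument for the NTK regime [11, 12] and is in the supplementary material.

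**Theorem 3 (NTK regime).** *Assume A1, A3 and $\mu\le1$, and that $d_j$ is the smallest hidden width. Assume also $d_j\le d_{j+1}\le\dots\le d_H$. There is $\varepsilon_1=\varepsilon_1(H,y,\kappa)$ such that, if $\varepsilon\ge\varepsilon_1$, then with high probability every gradient flow converges to a point with $L=0$.*

## 3 Discussion

He et al. proposed the variances $\sigma_l^2=2/d_{l-1}$ [26]. We use them in the hidden layers and set the initial output weights to zero. Inputs of norm $\sqrt{d_0}$ with no output normalization correspond to unit inputs with $q=\sqrt{d_0}$. In both corollaries below, the labels are fixed and satisfy $Y>0$ and $L_->0$.

**Corollary 1.** *Let the $n$ inputs be independent and uniform on $\{-1,1\}^{d_0}$, and let all hidden layers have width $m$. For every $H\ge H_0(y)$ there is $C_H$ such that the following hold with high probability.*

1. *If $m\le\sqrt{d_0}$, every gradient flow converges to a spurious local minimum, with $f(x_i)=\max(y_i,0)$ for all $i$.*
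2. *If $C_H\sqrt{d_0}\le m\le d_0$, every gradient flow converges to a global minimum.*

Here $\varepsilon^2=m/\sqrt{d_0}$. Equal widths do not satisfy A2, and the additional argument is in the supplementary material.

**Corollary 2.** *Fix any pairwise non-parallel inputs of norm $\sqrt{d_0}$, and let the hidden widths be $(d_1,m,2m,\dots,2m)$. For every $H\ge H_0(y,\kappa)$ there is $c_H>0$ such that the following hold with high probability for large $m$.*

1. *If $m\le d_1\le c_Hm^2$, every gradient flow converges to a global minimum.*
2. *If $d_1\ge2m^2$, every gradient flow converges to a point satisfying Theorem 2(a) and (b).*

*Proof.* Take $j=2$. Then $\Lambda=\sqrt{2d_1}$ and $\varepsilon^2=m\sqrt{2/d_1}$. For $d_1\ge d_0$,
$$\mu\le\max\big(\sqrt{m/d_1},\ (2d_1)^{-1/4},\ \sqrt{d_0/d_1}\big).$$
Apply Theorems 3 and 2. ∎

Thus, on every such data set, adding neurons to the first hidden layer turns success into failure.

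Nitta used $\sigma_l=1/(3d_{l-1})$ and $q=2^H$ [1]. With these variances, large hidden widths need not give the NTK regime. Fix the data, and take $j=2$ and hidden widths $(m^2,m,2m,\dots,2m,m^{H+1})$. Then $\Lambda$, $\varepsilon^2$ and $\mu$ have orders $m^2$, $m^{-1}$ and $m^{-1/2}$. A2 and A3 hold for large $m$, so Theorem 2 applies. The conclusion of [1] concerns an error averaged over path activities, and it does not carry over to the actual error along these widths.

Theorem 2 also covers the maximal update scaling considered in [15], for suitable constants. Take $j=1$, $q=1$, hidden widths $(m,2m,\dots,2m)$ and $\sigma_l^2=s_l/m$. Then $\varepsilon$ and $\mu$ do not depend on $m$. The hypotheses hold if $s_2,\dots,s_H$ are large, $s_1$ is then chosen small, and $s_{H+1}\le s_1/4$.

The results have the following limits.

- They concern gradient flow, the squared error and networks without biases.
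- We have not optimized $H_0$, and the value given by the proof is large.
- For general data we prove convergence and the loss of all minority patterns. We prove local minimality only when no majority pattern dies.
- The cases $Y=0$, an output layer at the He scale, and equal gains in all layers are not covered.

## 4 Conclusions

Large width and a normal initialization do not protect deep ReLU networks from spurious local minima. The random hidden layers send the whole input space into a narrow cone. For the initializations studied here, once $\varepsilon\le1$, training switches off the patterns of the minority sign before the output weights can distinguish directions inside that cone. For large $\varepsilon$, the network is in the NTK regime and fits the same data. It remains open whether generic data are also trapped when all layers have the same initial gain.

## Supplementary material

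**Proof of Lemma 2.** We first treat $V_l=V_l(0)$. Since $\sqrt{4/5}<9/10$, Theorem 1 applies to layers $j+1,\dots,H$ and all nonnegative unit vectors. Part (ii) with $k=0$ gives (P1).

Let $u$ be the direction of $\Phi_1(0)$. For large $H$, part (iii) gives (P2) with $\theta/2$ in place of $\theta$. The vector $u$ is independent of $b(0)$, so $\langle b(0),u\rangle$ is normal with variance at most $\varepsilon^2/d_H$. Hence $|\langle b(0),u\rangle|\le\theta\varepsilon$ with high probability.

For (P3), choose $k=k(\gamma)$ so that the bound in Theorem 1(ii) is at most $\log(1+\gamma/4)$. Require $H\ge j+k$, and put $\rho=3^{-k}\gamma/8$. By Bernstein's inequality, with high probability each training input has rescaled activation norm within $\gamma\varepsilon/8$ of $\varepsilon$ at layer $j+k$. The map from $z$ to that layer is $3^k$-Lipschitz. So if $\|z-z_i(0)\|\le\rho\varepsilon$, then
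$$\frac{1-\gamma/4}{1+\gamma/4}\le\frac{\|\Phi(z)\|}\varepsilon\le(1+\gamma/4)^2 .$$
This gives (P3) with $3\gamma/4$ in place of $\gamma$.

The Gram matrix of the $\xi_i(0)$ equals $K$ if $j=1$. If $j=2$, it lies within any prescribed distance of $K$ with high probability. Thus (P4) holds with a fixed margin.

Finally, perturb each $V_l$ by at most $\tau\le1$ in operator norm. This changes $\Phi(z)$ by at most $H4^H\tau\|\varphi(z)\|$, and each $\xi_i$ by at most $\tau$. By the unperturbed (P1), the change in $\Phi(z)$ is uniformly small relative to $\|\Phi(z)\|$. All four properties therefore hold for small $\tau$, after doubling $C_1$. ∎

**Proof of Theorem 3.** Let $g$ be a centered Gaussian vector with covariance $\Sigma$. Write $\varphi(g)=(g+|g|)/2$. The odd and even parts are uncorrelated, so $2\,\mathbb E[\varphi(g)\varphi(g)^T]\succeq\Sigma/2$. Apply this at each layer, together with Bernstein's inequality. With high probability $N_i(0)\le2\varepsilon$, and
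$$\Big\|\sum_ir_i\Phi_i(0)\Big\|\ge2\nu\varepsilon\|r\|\quad\text{for all }r\in\mathbb R^n,\qquad \nu=\tfrac14\sqrt{2^{-H}\kappa}.$$

Let $\varepsilon\ge1$. While $\ell\le\varepsilon$, (3) gives $\|z_i(t)-z_i(0)\|\le8\ell$ and $\|V_l(t)-V_l(0)\|_{\rm op}\le\ell/\varepsilon$. Hence $\|\Phi_i(t)-\Phi_i(0)\|\le CH4^H\ell$. So there is $\eta=\eta(H,y,\kappa)\in(0,1)$ such that
$$\dot\ell\ge\|\dot b\|\ge\nu\varepsilon\|r\|\qquad\text{while }\ell\le\eta\varepsilon .$$
During this time, and while $r\ne0$,
$$-\frac d{dt}\|r\|=\frac{\dot\ell^{\,2}}{\|r\|}\ge\nu\varepsilon\dot\ell .$$
Once $r=0$ the flow is constant. Therefore $\ell\le\|r(0)\|/(\nu\varepsilon)$.

Given the hidden layers, each $f_i(0)$ is normal with variance at most $4\varepsilon^4/d_H$. With high probability, then, $\|r(0)\|\le\|y\|+\nu\eta\varepsilon^2/4$. If $\varepsilon^2\ge4\|y\|/(\nu\eta)$, we obtain $\ell\le\eta\varepsilon/2$. The estimates thus hold for all time. The path has finite length, and $\dot L\le-2\nu^2\varepsilon^2L$. ∎

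**Proof of Corollary 1.** Normalize the inputs, and take $j=1$ and $q=\sqrt{d_0}$. Then
$$\varepsilon^2=m/\sqrt{d_0},\qquad \mu=\max\big(\sqrt{m/d_0},\,d_0^{-1/4}\big).$$
In both cases $m\le d_0$, and Hoeffding's inequality allows $\kappa=1/2$ with high probability. Statement 2 follows from Theorem 3.

In statement 1, $\varepsilon\le1$ and $\mu\le m^{-1/2}$. Since $\varepsilon^2d_0\ge m$, Hoeffding's inequality also gives $|\langle x_i,x_k\rangle|\le\iota'\varepsilon$ for all $i\ne k$ with high probability, for any fixed $\iota'>0$. The factor $5/4$ in A2 was used only to apply Theorem 1 to the whole orthant. We replace the orthant by a smaller cone.

Let $I_i=\{k:z_{ik}(0)>0\}$. With high probability $|I_i|\le0.51m$ for all $i$. Let $\mathcal C$ be the cone of nonnegative vectors supported in $I_i\cup J$, for some $i$ and some set $J$ with $|J|\le\alpha m$. For $g\sim N(0,\frac2mI_m)$, its unit vectors have Gaussian width at most
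$$\mathbb E\max_i\|\varphi(g_{I_i})\|+\mathbb E\max_{|J|\le\alpha m}\|g_J\|\le\sqrt{0.51}+o(1)+C\sqrt{\alpha\log(e/\alpha)} .$$
This is at most $9/10$ for a small absolute constant $\alpha$ and large $m$.

The cone is independent of the later layers. Theorem 1 therefore gives Lemma 2 with (P1)–(P3) restricted to those $z$ for which $\varphi(z)\in\mathcal C$. It remains to check that the training patterns stay in this range.

Inequality (11), and hence (20), uses only (P4). Put $B_{ik}=\int_0^{T_*}|\chi_{ik}|\,dt$. By Minkowski's inequality and (20),
$$\Big(\sum_kB_{ik}^2\Big)^{1/2}\le C\iota'\varepsilon\ell_* .$$
Let $J_i=\{k:|z_{ik}(0)|\le B_{ik}\}$. With high probability, at most $\alpha m/2$ coordinates satisfy $|z_{ik}(0)|\le\alpha\varepsilon/(2\sqrt m)$. For small $\iota'$, at most $\alpha m/2$ coordinates satisfy $B_{ik}\ge\alpha\varepsilon/(2\sqrt m)$. Thus $|J_i|\le\alpha m$.

Now let $k\notin I_i\cup J_i$. Since $\delta_{ik}=0$ while $z_{ik}<0$, we have
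$$z_{ik}(t)\le z_{ik}(0)+B_{ik}<0\qquad\text{up to time }T_* .$$
Hence $\varphi(z_i(t))\in\mathcal C$, and Steps 1–5 of the proof of Theorem 2 apply to the training patterns once $\iota'\le\iota$. They give convergence, with $f(x_i)=\max(y_i,0)$ in the limit.

The coordinates outside $I_i\cup J_i$ are strictly negative in the limit, and so also for nearby parameters. There $\varphi(z_i)\in\mathcal C$, and hence $f(x_i)\ge0$. Thus $L\ge L_-=L(\Theta_\infty)$ near the limit, which is a spurious local minimum. ∎
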